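# Critical Decay Rates of the Penalty Parameter in Regularizing SQP Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burger and Mühlhuber introduced two sequential quadratic programming methods for ill-posed parameter identification: LMSQP, which drops the second derivative of the state equation, and IRSQP, which keeps it. We ask whether they converge under the nonlinearity condition that suffices on the feasible path, namely Hanke's condition on the parameter-to-output map. The state equation is only assumed to be of class $C^3$, with an invertible linearization in the state.

The answer depends on the decay of the penalty parameters $\beta_k\asymp k^{-p}$. The critical exponent is $3$ for LMSQP and $4$ for IRSQP. Below it, each method is a locally convergent regularization method when stopped by a slightly modified discrepancy principle. Above it, each can fail on a problem in sequence spaces whose parameter-to-output map is linear. For LMSQP, failure also occurs for geometric decay: the state equation is bilinear, the solution is unique, and the iterates for exact data tend to infinity. The two borderline cases are left open.

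**Keywords:** Parameter Identification, Sequential Quadratic Programming, Iterative Regularization, Levenberg-Marquardt Method, All-at-Once Methods.

**AMS Subject Classification:** 65J20, 65J22, 90C55, 35R30

## 1 Introduction

An iterative method for identifying a parameter in a differential equation can either solve the equation in every step or merely impose its linearization. The first approach follows the *feasible path*, and its behavior depends only on the parameter-to-output map $F$. The second is taken by the *Levenberg-Marquardt SQP method* (LMSQP) and the *iteratively regularized SQP method* (IRSQP) of Burger and Mühlhuber [2]. Their iterates are infeasible, so they also depend on how the state equation is written.

In [2], LMSQP is shown to converge under conditions that restrict the state equation away from the feasible path. The convergence of IRSQP is not treated. In an experiment with geometrically decaying penalty parameters, both methods and the feasible-path Levenberg-Marquardt method gave identical stopping indices and errors agreeing to four digits. This suggests the following question. *Do the SQP methods inherit convergence from the feasible path, however the state equation is written?*

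We answer it for $C^3$ state equations with invertible linearization whose map $F$ satisfies Hanke's condition (1.4).

- For penalty parameters $\beta_k\asymp k^{-p}$, LMSQP is a locally convergent regularization method if $0\le p<3$, and IRSQP is one if $0\le p<4$. The stopping rule is the discrepancy principle with a minimal number of steps (Theorems 3.3 and 3.4).
- For every nonincreasing sequence with $\liminf k^3\beta_k=0$, there is a bilinear state equation with linear injective $F$ on which LMSQP diverges from starting points arbitrarily close to the solution (Theorem 4.3).
- For $\beta_k\asymp k^{-p}$ with $p>4$, there is a polynomial state equation with linear $F$ on which arbitrarily small noise makes a subproblem of IRSQP unbounded below (Theorem 4.4).

Leaving the feasible path therefore imposes a limit on the decay of $\beta_k$, and second derivatives strictly relax it.

The exponents can be guessed as follows. Steps have size $k^{-1}$, so the state equation is violated by $k^{-2}$, and the residual has size $k^{-(p+1)/2}$. An LMSQP step is perturbed by the product of the last two quantities divided by $\beta_k$. This is $k^{(p-5)/2}$, which is summable for $p<3$. In IRSQP the Hessian of the Lagrangian cancels this term, and the remaining effect of infeasibility is of order $k^{(p-6)/2}$.

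Section 2 derives this cancellation, and Section 3 contains the convergence analysis. The counterexamples are constructed in Section 4, applications follow in Section 5, and Section 6 concludes.

### 1.1 Notations and Definitions

Let $X,Y$ be real Banach spaces, $Q,Z$ real Hilbert spaces, $e:X\times Q\to Y$, and $E\in\mathcal L(X,Z)$. Let $(\hat u,\hat q)$ solve
$$e(u,q)=f,\qquad Eu=z, \tag{1.1}$$
and let the data satisfy $\|z^\delta-z\|\le\delta$. We write $x=(u,q)$, $c(x)=e(u,q)-f$ and $Ex=Eu$.

**Method 1 (LMSQP for $\eta=0$, IRSQP for $\eta=1$).** Given $x_1$, $\lambda_1\in Y^*$ and $\beta_k>0$, put $x_{k+1}=x_k+\Delta_k$, where $\Delta_k$ minimizes
$$\tfrac12\|Ex_k+E\Delta-z^\delta\|^2+\tfrac{\beta_k}2\|s\|^2+\tfrac\eta2\langle\lambda_k,c''(x_k)(\Delta,\Delta)\rangle \tag{1.2}$$
over $\Delta=(v,s)\in X\times Q$ subject to
$$c(x_k)+c'(x_k)\Delta=0. \tag{1.3}$$
The multiplier of (1.3) is $\lambda_{k+1}$.

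The factor $\eta/2$ is the one in the Karush-Kuhn-Tucker system of [2]. We put
$$h_k=1/\beta_k,\qquad t_k=h_1+\dots+h_k,\qquad s_k=q_{k+1}-q_k .$$
The notation $a\lesssim b$ means $a\le Cb$, with $C$ independent of the iteration indices, of $\delta$, and of the radius $\rho$ used below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

### 1.2 Feasible and Infeasible Iterations

Let $S$ be the parameter-to-state map and $F=ES$. Hanke [4] proved local convergence of the Levenberg-Marquardt method, with parameters chosen a posteriori, under the condition
$$\|F(\tilde q)-F(q)-F'(q)(\tilde q-q)\|\le C_F\|\tilde q-q\|\,\|F(\tilde q)-F(q)\|. \tag{1.4}$$
Under related conditions on $F$, Jin [7] and Hochbruck and Hönig [6] obtained optimal rates for a priori parameters, including geometric ones.

The analysis of LMSQP in [2] (see also [3]) requires a special form of $e$. Among other conditions, it also requires
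$$\|Ee_u(x)^{-1}\big(e(\hat x)-e(x)-e'(x)(\hat x-x)\big)\|\le\gamma_1\|Eu-z\| \tag{1.5}$$
at infeasible points $x$. This can fail in simple problems that satisfy (1.4); see Section 5.2.

Kaltenbacher, Kirchner and Vexler [11] and Kaltenbacher [9] analyze all-at-once Gauss-Newton methods under a tangential cone condition on the pair $(e,E)$. The difference between such conditions and their reduced counterparts is discussed in [9, 12]. Kaltenbacher and Huynh [10] allow second derivatives in an SQP-type method, under a restriction on the nonconvexity of a cost functional. Inexact state solves in gradient methods are studied in [1, 13]. We know of no earlier convergence theorem for IRSQP, and of no earlier threshold on $\beta_k$ for either method under (1.4).

## 2 The SQP Step in the Parameter Space

**Assumption 1.** The operator $e$ is of class $C^3$ near $\hat x=(\hat u,\hat q)$, the derivative $e_u(\hat x)$ is boundedly invertible, and (1.4) holds near $\hat q$.

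This assumption is in force in Sections 2 and 3. By the implicit function theorem, $S$ and $F$ are of class $C^3$ near $\hat q$. Estimate (2.3) below is the type of condition used by Jin and Tautenhahn [8].

**Lemma 2.1.** *There is a ball $\mathcal B$ around $\hat q$ such that, for $q,q+d\in\mathcal B$ and $s,\sigma\in Q$,*
$$\|F(q+d)-F(q)\|\asymp\|F'(q)d\|,\qquad \|F(q+d)-F(q)-F'(q)d\|\lesssim\|d\|\|F'(q)d\|, \tag{2.1}$$
$$\|F''(q)(s,\sigma)\|\lesssim\|s\|\|F'(q)\sigma\|+\|F'(q)s\|\|\sigma\|, \tag{2.2}$$
$$\|(F'(q+d)-F'(q))\sigma\|\lesssim\|d\|\|F'(q)\sigma\|+\|F'(q)d\|\|\sigma\|. \tag{2.3}$$

*Proof.* If $C_F\operatorname{diam}\mathcal B\le1/2$, then (2.1) follows from (1.4). Taking $d=\theta s$ with $\theta\to0$ gives $\|F''(q)(s,s)\|\lesssim\|s\|\|F'(q)s\|$. Polarization yields (2.2) for unit vectors, and homogeneity extends it to all vectors.

The derivative of $\theta\mapsto F'(q+\theta d)\sigma$ is $F''(q+\theta d)(d,\sigma)$. For $\sigma=d$, (2.2) and Gronwall's lemma give $\|F'(q+\theta d)d\|\lesssim\|F'(q)d\|$ on $[0,1]$. A second application, with general $\sigma$, gives (2.3). □

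On a small ball $U$ around $\hat x$, the map
$$M(x)=E\Big(\int_0^1e_u\big(S(q)+\theta(u-S(q)),q\big)\,d\theta\Big)^{-1}\in\mathcal L(Y,Z)$$
is of class $C^2$ with bounded derivatives. Moreover, $\|u-S(q)\|\asymp\|c(x)\|$ and
$$Ex=F(q)+M(x)c(x). \tag{2.4}$$
Differentiating in a direction $\phi=(\varphi,\sigma)$ gives
$$E\phi=F'(q)\sigma+(M'(x)\phi)c(x)+M(x)c'(x)\phi. \tag{2.5}$$
For $x_k\in U$ we put
$$A_k=F'(q_k),\quad r_k=F(q_k)-z^\delta,\quad y_k=Eu_k-z^\delta,\quad c_k=c(x_k),$$
$$N_k\phi=(M'(x_k)\phi)c_k,\qquad \mu_k=\lambda_k+M(x_k)^*y_k .$$
Thus $N_k$ measures the violation of the state equation, and $\mu_k$ that of the adjoint equation.

**Lemma 2.2.** *For $s,\sigma\in Q$, let $\Delta,\phi$ be the elements of $X\times Q$ with these $Q$-components and with $c'(x_k)\Delta=-c_k$, $c'(x_k)\phi=0$. Let $\Psi(s)$ be the value of (1.2) at $\Delta$. Then*
$$y_k+E\Delta=r_k+A_ks+N_k\Delta, \tag{2.6}$$
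$$\Psi'(s)\sigma=\beta_k\langle s,\sigma\rangle+\langle r_k+A_ks,A_k\sigma\rangle+\Xi(s,\sigma), \tag{2.7}$$
*where, with all derivatives taken at the current iterate,*
$$\begin{aligned}\Xi(s,\sigma)={}&\langle N_k\Delta,A_k\sigma\rangle+\langle E\Delta,N_k\phi\rangle+(1-\eta)\langle y_k,N_k\phi\rangle\\&+\eta\big[\langle\mu_k,c''(\Delta,\phi)\rangle+\langle y_k,M''(\Delta,\phi)c_k\rangle+\langle y_k,F''(s,\sigma)\rangle\big].\end{aligned}$$

*Proof.* Equations (2.4) and (2.5) give (2.6) and $E\phi=A_k\sigma+N_k\phi$. Differentiating (2.4) twice gives
$$-Mc''(\Delta,\phi)=F''(s,\sigma)+M''(\Delta,\phi)c_k-N_k\phi .$$
Insert these identities and $\lambda_k=\mu_k-M^*y_k$ into
$$\Psi'(s)\sigma=\langle y_k+E\Delta,E\phi\rangle+\beta_k\langle s,\sigma\rangle+\eta\langle\lambda_k,c''(\Delta,\phi)\rangle. \qquad\square$$

Without $\Xi$, the equation $\Psi'(s)=0$ defines the feasible-path step. The factor $1-\eta$ accounts for the difference between the two critical exponents.

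## 3 Convergence Analysis

In this section $\beta_k\asymp k^{-p}$ with $p\ge0$. We write
$$\bar r_k=r_k+A_ks_k,\qquad \|\sigma\|_k^2=\|\sigma\|^2+h_k\|A_k\sigma\|^2 .$$

### 3.1 Preliminary Results

The usual monotonicity argument gives $\sum\|s_k\|^2<\infty$, which controls the infeasibility too weakly. We need the pointwise bound $\|s_k\|_k\lesssim1/k$, in a form that survives perturbations. We obtain it by freezing the operator at the last step, as in the Sobolevskii-Tanabe theory of parabolic equations.

**Proposition 3.1.** *Let $0<\alpha\le1/2$. There are $C_1,C_2,\rho_0>0$ with the following property. Let $\rho\le\rho_0$, $\delta^2t_n\le\rho^2$ and $\|q_1-\hat q\|\le\rho$. Suppose that for $k\le n$ we have $q_k\in\mathcal B$, and that $\ell_k:=s_k+h_kA_k^*\bar r_k$ satisfies*
$$|\langle\ell_k,\sigma\rangle|\le\varepsilon_k\|\sigma\|_k\quad\forall\sigma\in Q,\qquad \varepsilon_k:=\sqrt\rho\,k^{-\alpha}\big(\|s_k\|_k+\rho/k\big). \tag{3.1}$$
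*Then*
$$\|q_k-\hat q\|\le2\rho,\qquad \sqrt{h_k}\|r_k\|\le C_1\rho k^{-1/2}\qquad(k\le n+1), \tag{3.2}$$
$$\|s_k\|_k\le C_2\rho/k\qquad(k\le n). \tag{3.3}$$
*Moreover, if $F(q^*)=z$ and $\|q^*-\hat q\|\le2\rho$, then $v_k=q_k-q^*$ satisfies, for $k\le n$,*
$$\|v_{k+1}\|^2+h_k\|r_{k+1}\|^2\le\|v_k\|^2+(1+C\rho)h_k\delta^2+C\rho h_k\|r_k\|^2+C\rho^{5/2}k^{-1-\alpha}. \tag{3.4}$$

*Proof.* The constants are fixed in the order $C_1,C_2,\rho_0$. For large $C_1$, (3.2) holds at $k=1$. By induction, we may assume (3.2) for $k\le n$ and (3.3) for $k<n$. In Steps 1 to 3, implied constants may depend on $C_1$ but not on $C_2$.

*Step 1: Freezing the operator.* Testing (3.1) with $s_j$ gives $\|s_j\|_j\le\varepsilon_j+\sqrt{h_j}\|r_j\|$. Hence
$$\|s_j\|_j+\sqrt{h_j}\|\bar r_j\|\lesssim\rho j^{-1/2}\qquad(j\le n).$$
Put $m=\lceil n/2\rceil$, $A=A_n$, $h=h_n$, $\kappa=\rho n^{-1/2}$, and
$$V=\rho/n+\max_{m\le j\le n}\|s_j\|_j,\qquad \varepsilon=\sqrt\rho\,n^{-\alpha}V .$$
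Let $d_j=q_j-q_n$, $a_j=\sqrt h\|Ad_j\|$ and $\tilde r_j=r_n+Ad_j$. For $m\le j\le n$ write $l=n-j$. Then $h_j\asymp h$ and $\|d_j\|\le lV$, and (2.1) gives $a_j\lesssim\kappa$. By (2.1) and (2.3), the norms $\|\cdot\|_j$ and $\|\cdot\|_n$ are uniformly equivalent.

Define
$$g_j:=s_j+h_jA^*\tilde r_{j+1}=\ell_j+h_jA^*(\tilde r_{j+1}-\bar r_j)+h_j(A-A_j)^*\bar r_j .$$
Since $\tilde r_{j+1}-\bar r_j=(r_n+Ad_j-r_j)+(A-A_j)s_j$, Lemma 2.1 yields
$$\sqrt h\|\tilde r_{j+1}-\bar r_j\|\lesssim\|d_j\|a_j+\|d_j\|\|s_j\|_n+a_j\|s_j\|\lesssim\kappa lV .$$
Applying (2.3) to the last term of $g_j$, we obtain
$$|\langle g_j,\sigma\rangle|\lesssim(\varepsilon+\kappa a_j)\|\sigma\|+(\varepsilon+\kappa lV)\sqrt h\|A\sigma\|. \tag{3.5}$$

*Step 2: A second bound for $a_j$.* For $l\ge1$ put $w=q_{j+1}-q_{n+1}$ and $W=\sqrt h\|Aw\|$. Then $\|w\|\le lV$, $a_j\lesssim W+V$ and $Aw=\tilde r_{j+1}-\tilde r_{n+1}$. Using (3.5), $\varepsilon\le V$ and $\kappa l\le\sqrt l$, we find
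$$W^2=\frac h{h_j}\langle g_j-s_j,w\rangle-\langle g_n-s_n,w\rangle\lesssim lV^2+\sqrt l\,VW .$$
Therefore $a_j\lesssim\sqrt l\,V$.

*Step 3: The last step.* Let $G=A^*A$, $R_j=(I+h_jG)^{-1}$ and $P_j=R_j\cdots R_n$. The definition of $g_j$ gives $A^*\tilde r_{j+1}=R_j(A^*\tilde r_j+Gg_j)$, so
$$s_n=R_ng_n-hP_mA^*\tilde r_m-\sum_{j=m}^{n-1}hGP_jg_j. \tag{3.6}$$
The spectral theorem and Bernoulli's inequality give $\|(hG)^\nu P_j\|\lesssim(l+1)^{-\nu}$ for $0\le\nu\le\min(2,l+1)$.

To estimate $\|s_n\|_n$, pair (3.6) with $(I+hG)^{1/2}v$, where $\|v\|=1$. The first term contributes at most $\varepsilon$, because $g_n=\ell_n$. The second contributes $O(\kappa n^{-1/2})=O(\rho/n)$. In the sum we apply (3.5) with $\sigma=hGP_j(I+hG)^{1/2}v$, for which $\|\sigma\|\lesssim l^{-1}$ and $\sqrt h\|A\sigma\|\lesssim l^{-3/2}$. By Step 2,
$$\|s_n\|_n\lesssim\frac\rho n+\sum_{l=1}^n\Big(\frac\varepsilon l+\frac{\kappa V}{\sqrt l}\Big)\lesssim\frac\rho n+\sqrt\rho\,V .$$
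Let $C_2$ be twice the constant in this estimate. Since $V\le(1+2C_2)\rho/n+\|s_n\|_n$, (3.3) follows at $k=n$ for small $\rho$.

*Step 4: The error.* Implied constants may now depend on $C_2$. For $k\le n$, (2.1) gives
$$\sqrt{h_k}\|r_{k+1}-\bar r_k\|\lesssim\rho^2k^{-2},\qquad h_k\big|\|r_{k+1}\|^2-\|\bar r_k\|^2\big|\lesssim\rho^3k^{-2}. \tag{3.7}$$
Put $w_k=r_k-A_kv_k$, so that $A_kv_{k+1}=\bar r_k-w_k$. By (1.4), $\|w_k\|\le\delta+C\rho(\|r_k\|+\delta)$. In particular $\|v_{k+1}\|_k\lesssim\rho$. Now
$$\begin{aligned}\|v_{k+1}\|^2-\|v_k\|^2&\le2\langle s_k,v_{k+1}\rangle=2\langle\ell_k,v_{k+1}\rangle-2h_k\langle\bar r_k,\bar r_k-w_k\rangle\\&\le C\rho^{5/2}k^{-1-\alpha}-h_k\|\bar r_k\|^2+h_k\|w_k\|^2 .\end{aligned}$$
Together with (3.7), this proves (3.4). Sum (3.4) with $q^*=\hat q$, using $h_k\lesssim h_{k-1}$. For small $\rho$ we get
$$\|q_{n+1}-\hat q\|^2+\tfrac12\sum_{k\le n}h_k\|r_{k+1}\|^2\le4\rho^2. \tag{3.8}$$

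*Step 5: The residual.* We have
$$h_k(\|\bar r_k\|^2-\|r_k\|^2)\le2\langle\ell_k,s_k\rangle-\|s_k\|_k^2\le\varepsilon_k^2\lesssim\rho^3k^{-2}.$$
With (3.7), this gives $\|r_{n+1}\|^2\le\|r_{k+1}\|^2+C\rho^3/(nh_n)$ for $m\le k\le n$. Multiply by $h_k$, sum, and use (3.8). For small $\rho$,
$$\|r_{n+1}\|^2\sum_{k=m}^nh_k\le9\rho^2 .$$
The sum is comparable to $(n+1)h_{n+1}$, with constants depending only on $(\beta_k)$. Hence (3.2) holds at $n+1$ if $C_1$ was chosen large enough at the outset. □

From now on we assume
$$0\le p<3+\eta,\qquad \|u_1-\hat u\|+\|q_1-\hat q\|+\eta\|\lambda_1\|\le\rho, \tag{3.9}$$
and we take $\alpha=\frac12\min(1,3+\eta-p)$.

**Lemma 3.2.** *Let (3.9) hold with $\rho$ sufficiently small, and let $\delta^2t_n\le\rho^2$. Then the first $n$ subproblems have unique minimizers, and these satisfy (3.1). With a constant $C_3$, we have for $k\le n+1$*
$$\|u_k-S(q_k)\|\le\frac{C_3\rho}{k^2},\qquad\sqrt{h_k}\|y_k-r_k\|\le\frac{C_3\rho}k,\qquad\eta\sqrt{h_k}\|\mu_k\|\le\frac{C_3\rho}{k^2}. \tag{3.10}$$

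*Proof.* Fix $C_3$ so that (3.10) holds at $k=1$. Suppose that it holds at some $k\le n$ and that the earlier steps satisfy (3.1). By Proposition 3.1, $\|x_k-\hat x\|\lesssim\rho$ and $\sqrt{h_k}\|y_k\|\lesssim\rho k^{-1/2}$.

Put $\omega=\sqrt{h_k}\,k^{-2}\lesssim k^{-\alpha}$ and $\Lambda=\|s\|_k+\rho/k$. In the notation of Lemma 2.2,
$$\sqrt{h_k}(\|c_k\|+\|N_k\|)\lesssim\rho\omega,\qquad\|\phi\|\lesssim\|\sigma\|,\qquad\|\Delta\|+\sqrt{h_k}\|E\Delta\|\lesssim\Lambda,$$
where the last estimate uses (2.6). We bound the six terms of $h_k\Xi(s,\sigma)$.

- The first, second, fourth and fifth are $O(\rho\omega\Lambda\|\sigma\|_k)$.
- The sixth is $O(\rho k^{-1/2}\Lambda\|\sigma\|_k)$ by (2.2).
- The third is $O(\rho^2\omega k^{-1/2}\|\sigma\|)$, hence $O(\rho\,\omega k^{1/2}\Lambda\|\sigma\|)$. It is present only for $\eta=0$, and then $\omega k^{1/2}\lesssim k^{-\alpha}$.

Thus
$$h_k|\Xi(s,\sigma)|\le C\rho k^{-\alpha}(\|s\|_k+\rho/k)\|\sigma\|_k\qquad\forall s,\sigma\in Q .$$
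Since $\Xi$ is affine in $s$, this and (2.7) imply $h_k\Psi''(s,s)\ge(1-C\rho)\|s\|_k^2$. So there is a unique minimizer, and it satisfies (3.1) once $C\rho\le\sqrt\rho$. Proposition 3.1 now gives
$$\|\Delta_k\|+\sqrt{h_k}\|E\Delta_k\|\lesssim\rho/k .$$
Hence $x_{k+1}\in U$, and $\|c_{k+1}\|\lesssim\rho^2k^{-2}$ by (1.3). By (2.6) and (3.7),
$$\sqrt{h_k}\|y_{k+1}-r_{k+1}\|=\sqrt{h_k}\|N_k\Delta_k+\bar r_k-r_{k+1}\|\lesssim\rho^2/k .$$

It remains to treat the multiplier when $\eta=1$. For $\phi=(\varphi,0)$, stationarity reads
$$\langle y_{k+1},E\phi\rangle+\langle\lambda_k,c''(x_k)(\Delta_k,\phi)\rangle+\langle\lambda_{k+1},c'(x_k)\phi\rangle=0. \tag{3.11}$$
Insert (2.5) at $x_k$. Since $e_u$ is invertible and $\sqrt{h_k}(\|\lambda_k\|+\|y_{k+1}\|)\lesssim\rho$, we get $\sqrt{h_k}\|\lambda_{k+1}+M(x_k)^*y_{k+1}\|\lesssim\rho^2/k$. The identity
$$\lambda_{k+1}-\lambda_k=\big(\lambda_{k+1}+M(x_k)^*y_{k+1}\big)-M(x_k)^*E\Delta_k-\mu_k$$
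then gives $\sqrt{h_k}\|\lambda_{k+1}-\lambda_k\|\lesssim\rho/k$. Next insert (2.5) at $x_{k+1}$ into (3.11). Taylor's formula yields
$$\langle\mu_{k+1},c'(x_{k+1})\phi\rangle=\langle\lambda_{k+1}-\lambda_k,c''(x_k)(\Delta_k,\phi)\rangle+O\big((\|\lambda_{k+1}\|+\|y_{k+1}\|)\|\Delta_k\|^2\|\phi\|\big).$$
Therefore $\sqrt{h_k}\|\mu_{k+1}\|\lesssim\rho^2k^{-2}$.

All three new bounds carry a factor $\rho^2$, so (3.10) holds at $k+1$ for small $\rho$. □

### 3.2 Convergence for Exact Data

**Theorem 3.3 (Convergence for Exact Data).** *Let Assumption 1 hold and $\delta=0$. Let $\beta_k\asymp k^{-p}$, with $0\le p<3$ for LMSQP or $0\le p<4$ for IRSQP. If the starting values satisfy (3.9) with $\rho$ sufficiently small, then the iteration is well defined, and $(u_k,q_k)$ converges in norm to a solution $(\bar u,\bar q)$ of (1.1).*

*Proof.* We adapt the argument of Hanke, Neubauer and Scherzer [5]. Let $v_k=q_k-\hat q$. By (3.8), $\sum h_k\|r_k\|^2<\infty$, and then (3.4) shows that $\|v_k\|$ converges.

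Given $k<n$, choose $i\in[k,n]$ with $\|r_i\|$ minimal. For $j\in[k,n]$, (2.1) gives
$$\|A_jv_i\|\le\|A_jv_j\|+\|A_j(q_i-q_j)\|\lesssim\|r_j\|.$$
By (3.1)–(3.3), $|\langle s_j,v_i\rangle|\lesssim h_j\|r_j\|^2+j^{-1-\alpha}$, which is summable. Hence
$$\|q_k-q_i\|^2=\|v_k\|^2-\|v_i\|^2+2\langle q_i-q_k,v_i\rangle\to0$$
as $k\to\infty$, uniformly in $n$. The same holds for $\|q_n-q_i\|$. So $q_k$ converges to some $\bar q$, and $F(\bar q)=z$ by (3.2). Finally, $u_k\to S(\bar q)$ by (3.10). □

### 3.3 Convergence for Noisy Data

An infeasible state may fit the data although the parameter is wrong, for instance if $u_1=\hat u$. We therefore add a minimal number of steps to the discrepancy principle. For fixed $\tau>1$, let
$$k_*=\min\{k\ge|\log\delta|:\ \|Eu_k^\delta-z^\delta\|\le\tau\delta\}. \tag{3.12}$$

**Theorem 3.4 (Convergence for Noisy Data).** *Let Assumption 1 hold, let $\beta_k\asymp k^{-p}$ and $\tau>1$, and let (3.9) hold with $\rho>0$ sufficiently small. For all sufficiently small $\delta>0$, the iteration is well defined up to a finite index $k_*$. As $\delta\to0$,*
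$$(u^\delta_{k_*},q^\delta_{k_*})\to(\bar u,\bar q),\qquad k_*=o\big(\delta^{-2/(p+1)}\big),$$
*where $(\bar u,\bar q)$ is the limit in Theorem 3.3.*

*Proof.* Let $n_\delta$ be the largest index with $\delta^2t_{n_\delta}\le\rho^2$. Lemma 3.2 applies up to this index. Put $n=k_*-1$ if (3.12) is met at an index not exceeding $n_\delta$, and $n=n_\delta$ otherwise.

By (3.3), (3.7) and (3.10), $\sqrt{h_k}(\|r_k-y_k\|+\|r_{k+1}-y_k\|)\lesssim1/k$. Thus (3.2) and (3.4), with $q^*=\bar q$, give
$$\|q^\delta_{k+1}-\bar q\|^2+(1-C\rho)h_k\|y_k\|^2\le\|q_k^\delta-\bar q\|^2+(1+C\rho)h_k\delta^2+Ck^{-1-\alpha}.$$
For small $\rho$, the number $\gamma=(1-C\rho)\tau^2-(1+C\rho)$ is positive. Fix $m$ and sum from $m$ to $n$. Since $\|y_k\|>\tau\delta$ for $|\log\delta|\le k\le n$, we obtain for small $\delta$
$$\|q^\delta_{n+1}-\bar q\|^2+\gamma\delta^2t_n\le\|q_m^\delta-\bar q\|^2+Cm^{-\alpha}+C\delta^2|\log\delta|^{p+1}.$$

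Each step solves an invertible linear system that depends continuously on the data and on the preceding iterate. Hence $q_m^\delta\to q_m$ as $\delta\to0$. Letting first $\delta\to0$ and then $m\to\infty$ shows that the left-hand side tends to zero.

Since $\delta^2t_{n_\delta}\asymp\rho^2$, we must have $n=k_*-1$ for small $\delta$. This proves the assertions on $q^\delta_{k_*}$ and $k_*$. The state converges by (3.10), because $k_*\to\infty$. □

## 4 Sharpness of the Exponents

In both examples below, $F$ is linear and $(\hat u,\hat q)=0$, $f=0$, $z=0$. The feasible-path method is then iterated Tikhonov regularization, which converges for exact data from every starting point because $t_k\to\infty$. Apart from the notation of Section 1.1, symbols are local to each subsection.

### 4.1 Divergence of the LMSQP Method

We let $n$ components of size $\varrho$ decay on well separated time scales. Through the infeasibility it creates, each moves one common component by a fixed fraction of $\varrho$. An initial error $\varrho\sqrt n$ thus produces an error of order $\varrho n$.

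Let $\beta_k$ be nonincreasing with $\liminf k^3\beta_k=0$, and put
$$\theta_k=\frac{h_k}{t_k},\qquad g_k^m=\min\Big(1,\frac{h_k}{t_m}\Big),\qquad P_k^m=\prod_{j<k}\Big(1-\frac{g_j^m}4\Big),\qquad B_k^m=g_k^mP_k^m .$$
Since $B_k^m=4(P_k^m-P_{k+1}^m)$, we have $\sum_kB_k^m\le4$. The time scales are selected in the manner of Pólya peaks.

**Lemma 4.1.** *There is an infinite set $\mathcal M\subset\mathbb N$ such that:*

1. *$t_m\theta_m^4\to\infty$ along $\mathcal M$;*
2. *$(g_k^m)^2P_k^m\le C\theta_m^2$ for all $k$ and all $m\in\mathcal M$, with an absolute constant $C$;*
3. *$\theta_m^{-2}\sup_kB_k^mB_k^l\to0$ along $\mathcal M$, for each fixed $l$.*

*Proof.* Monotonicity gives $\theta_k\ge1/k$, so $t_k\theta_k^4\ge h_k/k^3$. Choose a sequence of indices $m_0\ge2$ along which $t_{m_0}\theta_{m_0}^4\to\infty$. If $\theta_k\not\to0$, choose it with $\theta_{m_0}$ bounded away from zero.

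For each $m_0$, let $m$ maximize $\theta_k/t_{k-1}=1/t_{k-1}-1/t_k$ over $k\ge m_0$. These maximizers form $\mathcal M$. Since $\theta_m\ge\theta_{m_0}$ and $t_m\ge t_{m_0}$, assertion 1 holds.

Assertion 2 is clear if $k\le m$ or $\theta_m\ge1/2$. Otherwise put $T=t_{k-1}/t_m$. Then
$$\frac{g_k^m}{T+1}\le\theta_k\le\theta_m\frac{t_{k-1}}{t_{m-1}}\le2\theta_mT .$$
If $h_{k-1}\le t_m$, then $P_k^m\le\exp(-T/4)$, and the assertion follows. If $h_{k-1}>t_m$, then $g_k^m=g_{k-1}^m=1$, and it is inherited from $k-1$.

For assertion 3, note that $B_k^m\le\min(1,h_k/t_m)$ and that $B_k^l$ decays exponentially in $k$. This suffices if $\theta_m$ is bounded away from zero on $\mathcal M$. In the remaining case $\theta_k\to0$, so $t_k/t_{k-1}\to1$ and $h_kB_k^l$ is bounded. The assertion then follows from $t_m\theta_m^2\to\infty$. □

Consider a block with parameters $(\xi_1,\dots,\xi_n,\zeta)$ and state equations
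$$v_i=\xi_i,\quad w_i=\xi_iv_i,\quad\tilde w_i=\zeta v_i,\quad o_i=\sigma_i\xi_i+D_i(\xi_i\tilde w_i-\zeta w_i),\quad o_0=\sigma_0\zeta, \tag{4.1}$$
where $1\le i\le n$. We observe $(o_0,\dots,o_n)$. The bracket vanishes at feasible points, so $F$ is linear and diagonal.

Let $a_{i,k}=\xi_{i,k+1}-\xi_{i,k}$ and $b_k=\zeta_{k+1}-\zeta_k$, with $a_{i,0}=b_0=0$. From a feasible starting point, (1.3) gives
$$v_{i,k}=\xi_{i,k},\qquad w_{i,k}=\xi_{i,k}^2-a_{i,k-1}^2,\qquad\tilde w_{i,k}=\zeta_k\xi_{i,k}-b_{k-1}a_{i,k-1},$$
and consequently
$$o_{i,k+1}=\sigma_i(\xi_{i,k}+a_{i,k})+D_ia_{i,k-1}(a_{i,k-1}b_k-b_{k-1}a_{i,k}). \tag{4.2}$$

**Lemma 4.2.** *There is an absolute constant $\epsilon>0$ with the following property. Given $n$ and $\varrho>0$, one can choose arbitrarily large $m_1<\dots<m_n$ and coefficients $0<D_i\le1$ such that, for $\sigma_i=t_{m_i}^{-1/2}$ and $\sigma_0=0$, the LMSQP iteration with exact data and feasible starting point $\xi_{i,1}=\varrho$, $\zeta_1=0$ satisfies*
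$$\lim_{k\to\infty}\zeta_k\le-\epsilon n\varrho/100,\qquad\xi_{1,k}\ne0\quad(k\le m_1).$$

*Proof.* Write $\vartheta_i=\theta_{m_i}$, and write $g_{i,k},P_{i,k},B_{i,k}$ for the quantities with superscript $m_i$. By Lemma 4.1, we can choose the $m_i\in\mathcal M$ successively so that
$$D_i:=\frac{\epsilon\sigma_i}{\varrho^2\vartheta_i^2}\le1,\qquad B_{i,k}B_{l,k}\le\frac{\min(\vartheta_i,\vartheta_l)^2}{n^2}\quad(i\ne l,\ k\ge1).$$
Then $B_{i,k}\sum_lB_{l,k}\le C\vartheta_i^2$. Also $(\sum_lB_{l,k})^2\le\sum_lB_{l,k}+1$, so $\sum_lB_{l,k}\le2$. All constants below are absolute.

Measure parameters and steps in units of $\varrho$, and suppress the index $k$. By (4.2), step $k$ minimizes
$$\sum_iH_i(\xi_i+\alpha_ia_i+\gamma_ib)^2+\sum_ia_i^2+b^2,$$
where
$$H_i=h_k\sigma_i^2,\qquad\alpha_i=1-\epsilon\vartheta_i^{-2}a_{i,k-1}b_{k-1},\qquad\gamma_i=\epsilon\vartheta_i^{-2}a_{i,k-1}^2 .$$
For $\alpha_i\neq0$, the optimality conditions give
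$$a_i=-\kappa_i(\xi_i+\gamma_ib),\qquad\kappa_i=\frac{H_i\alpha_i}{1+H_i\alpha_i^2},\qquad b=\sum_i\frac{\gamma_i}{\alpha_i}a_i. \tag{4.3}$$

We first show by induction that, for small $\epsilon$,
$$|\xi_{i,k}|\le P_{i,k},\qquad|a_{i,k}|\le2B_{i,k},\qquad|b_k|\le\sum_iB_{i,k}. \tag{4.4}$$
The bounds for the preceding step and Lemma 4.1 give $\alpha_i=1+O(\epsilon)$ and $\gamma_i=O(\epsilon)P_i$. Hence
$$\kappa_i=(1+O(\epsilon))\frac{H_i}{1+H_i}\in\Big[\frac{g_i}3,\frac{5g_i}4\Big].$$
From (4.3) and $|\xi_i|\le P_i$ we get $|b|\le C\epsilon(1+|b|)\sum_iB_i$. This yields the bound on $b$, and then the bound on $a_i$. Finally,
$$|\xi_{i,k+1}|\le|1-\kappa_i|P_i+C\epsilon g_iP_i\le(1-g_i/4)P_i ,$$
which closes the induction.

Now fix $i$ and suppress it. We compare with the case $\epsilon=0$, in which $\bar\xi_{k+1}=\bar\xi_k/(1+H_k)$ and $\bar a_k=-H_k\bar\xi_{k+1}$. These sequences also obey (4.4). With $d_k=\xi_k-\bar\xi_k$, (4.3) gives
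$$a_k-\bar a_k=-\frac{H_k}{1+H_k}d_k+O(\epsilon)B_k,\qquad|d_{k+1}|+\frac{H_k}{1+H_k}|d_k|\le|d_k|+C\epsilon B_k .$$
Summation shows that $\sum_k|a_k-\bar a_k|=O(\epsilon)$. Since $\bar\xi_k\ge\exp(-1)$ for $k\le m+1$, this proves the assertion on $\xi_{1,k}$.

We also have $|a_k|+|\bar a_k|\le C\vartheta$ and $\sum_k|a_k|\le8$. The total contribution of component $i$ to $\zeta$ is therefore
$$\sum_k\frac{\gamma_k}{\alpha_k}a_k=-\frac\epsilon{\vartheta^2}\sum_k\bar a_{k-1}^2|\bar a_k|+O(\epsilon^2).$$
For $k>m$, monotonicity gives $|\bar a_{k-1}|\ge\vartheta\bar\xi_k$. Since $\bar\xi_k\downarrow0$,
$$\frac1{\vartheta^2}\sum_k\bar a_{k-1}^2|\bar a_k|\ge\sum_{k>m}\bar\xi_k^2(\bar\xi_k-\bar\xi_{k+1})\ge\frac{\bar\xi_{m+1}^3}3\ge\frac{\exp(-3)}3>\frac1{61}.$$
For small $\epsilon$, each of the $n$ components thus contributes at most $-\epsilon/100$. □

**Theorem 4.3 (Divergence of LMSQP).** *Let $\beta_k>0$ be nonincreasing with $\liminf k^3\beta_k=0$. There is a problem in separable Hilbert spaces with*
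$$e(u,q)=u-Lq-\mathcal N(u,q),$$
*where $L$ is bounded linear and $\mathcal N$ is bounded bilinear, such that $e_u$ is everywhere invertible, $F$ is linear, compact and injective, and the following holds. Every neighborhood of the solution contains a feasible starting point whose LMSQP iterates for exact data satisfy*
$$\|q_k\|\to\infty,\qquad\inf_k\|q_k-\hat q\|>0 .$$
*For these starting points, no stopping rule makes LMSQP a convergent regularization method.*

*Proof.* For each $\nu\in\mathbb N$, take a block from Lemma 4.2 with $m_1\ge\nu$ and $\varrho=n^{-3/4}$. Choose $n$ so large that $n^{-1/4}\le2^{-\nu}$ and $\epsilon n^{1/4}/100>\nu$. The starting parameter of this block has norm at most $2^{-\nu}$. There is a strictly increasing sequence $(k_\nu)$ such that $|\zeta_k|>\nu$ in block $\nu$ for all $k\ge k_\nu$.

Any finite number of iterates depends continuously on $\sigma_0$. We may therefore choose $0<\sigma_0\le1/\nu$ in block $\nu$ so that $|\zeta_k|>\nu$ still holds for $k_\nu\le k\le k_{\nu+1}$, and $\xi_{1,k}\ne0$ for $k\le\nu$.

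Take the $\ell^2$-sum of the blocks. The bilinear part is bounded because $D_i\le1$, and $e_u$ is invertible because $\mathcal N(\cdot,q)^3=0$. The map $F$ is diagonal, with positive entries tending to zero. The iteration decouples over the blocks.

Start as in Lemma 4.2 in the blocks $\nu\ge\nu_0$, and at zero in the others. Then no $q_k$ vanishes, and $\|q_k\|\to\infty$. The starting point tends to zero as $\nu_0\to\infty$. The last assertion follows because $z^\delta=z$ is admissible at every noise level. □

The theorem includes every geometric sequence $\beta_k\to0$. It does not contradict [2], whose additional hypotheses exclude this example. For $\beta_k=k^{-p}$ with $3<p<4$, IRSQP is locally convergent on the same problem, by Theorem 3.3.

### 4.2 Breakdown of the IRSQP Method

The mechanism here is different. The multipliers develop a growing oscillation, which destroys the convexity of the subproblems.

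**Theorem 4.4 (Breakdown of IRSQP).** *Let $\beta_k\asymp k^{-p}$ with $p>4$. There is a problem in separable Hilbert spaces such that $e$ is a continuous polynomial of degree three, affine in $u$, the derivative $e_u$ is everywhere invertible, $F$ is linear and compact, and the following holds. Every neighborhood of the solution contains a feasible starting point for which, with $\lambda_1=0$ and suitable data along a sequence $\delta\to0$, IRSQP meets a subproblem that is unbounded below at some step $k\le|\log\delta|$. Up to that step, all residuals $\|Eu_j-z^\delta\|$ exceed $\sqrt\delta$.*

*Proof.* For a large integer $m$, put
$$\epsilon=m^{-(p-4)/7},\qquad\sigma^2=\frac1{8t_m},\qquad\delta=\exp(-m).$$
Take parameters $q=(\xi,\zeta,\psi,\chi)$, states $(w,o,o')$, and the quadratic form $\Phi(q)=\epsilon\xi\zeta+\omega\psi\chi$, where $1\le\omega\le2$. The state equations are
$$d:=\Phi(q)-w=0,\qquad\xi d-o=0,\qquad\sigma\xi-o'=0 .$$
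We observe $(o,o')$, so $F(q)=(0,\sigma\xi)$. The data are $(\delta,0)$, and we start at the feasible point with $q_1=(\epsilon,0,0,0)$.

*Step 1: The recursion.* Let $\lambda',\lambda$ be the multipliers of the first two equations, and let $a,b$ be the steps in $\xi,\zeta$. Put $\mu_k=\lambda_k'+\lambda_k\xi_k$ and $\pi_k=\lambda_k+\delta$. The linearized constraints give $d_{k+1}=\Phi(s_k)$ and $o_{k+1}=a_kd_k$. Stationarity in $o$ and $w$ gives
$$\lambda_{k+1}=o_{k+1}-\delta,\qquad\lambda'_{k+1}+\lambda_{k+1}\xi_k+\lambda_ka_k=0 .$$
Hence
$$\pi_{k+1}=a_kd_k,\qquad\mu_{k+1}=(\pi_{k+1}-\pi_k)a_k, \tag{4.5}$$
with $\pi_1=\delta$ and $d_1=\mu_1=0$.

After elimination of the states, (1.2) equals, up to a constant,
$$\tfrac12\sigma^2(\xi_k+a)^2+\tfrac12(ad_k-\pi_k)^2+\mu_k\Phi(s)+\tfrac{\beta_k}2\|s\|^2 .$$
This is unbounded below if $\omega h_k|\mu_k|>1$, and strictly convex if $\omega h_k|\mu_k|<1$. In the latter case $\psi$ and $\chi$ do not move, and $b_k=-\epsilon h_k\mu_ka_k$. With $H_k=h_k\sigma^2$, we then have
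$$d_{k+1}=-\epsilon^2h_k\mu_ka_k^2,\qquad(1+H_k+h_kd_k^2-\epsilon^2h_k^2\mu_k^2)a_k=-H_k\xi_k+h_kd_k\pi_k. \tag{4.6}$$
Take $\omega=1$, and suppose for contradiction that $h_k|\mu_k|<1$ for all $k\le m$.

*Step 2: The steps in $\xi$.* For $k\le m$ we have $H_k\asymp(k/m)^p/m$, and $\sum_{k\le m}H_k=1/8$. We claim that
$$\epsilon H_k/2\le-a_k\le2\epsilon H_k\qquad(k\le m). \tag{4.7}$$
This is clear for $k=1$. If it holds before step $k$, then $3\epsilon/4\le\xi_k\le\epsilon$ and $|d_k|+|d_{k-1}|\lesssim\epsilon^4m^{-2}$. Since $\epsilon^8m^{p-4}=\epsilon$, equations (4.5) and (4.6) give
$$(1+H_k+O(\epsilon))a_k=-H_k\xi_k+O(\epsilon)a_{k-1}.$$
As $H_{k-1}\lesssim H_k\le1/8$, this proves (4.7) for large $m$.

*Step 3: The oscillation.* Equations (4.5)–(4.7) yield $\pi_2=\pi_3=0$ and, for $3\le k\le m$,
$$\pi_{k+1}=\Gamma_k(\pi_{k-2}-\pi_{k-1}),\qquad\Gamma_k=\epsilon^2h_{k-1}a_{k-2}a_{k-1}^2a_k\ge\frac{\gamma}{\epsilon}\Big(\frac km\Big)^{5p},$$
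with $\gamma>0$ independent of $m$.

If $\pi_{k-1},\pi_k,\pi_{k+1}$ all had the same strict sign, then so would $\pi_{k-2}=\pi_{k-1}+\pi_{k+1}/\Gamma_k$. Descending in $k$ would contradict $\pi_2=0$. For $2\le j\le m-2$ we therefore have $\pi_j\pi_{j-1}\le0$ or $\pi_j\pi_{j+1}\le0$, and accordingly
$$|\pi_{j+2}|\ge\Gamma_{j+1}|\pi_j|\qquad\text{or}\qquad|\pi_{j+3}|\ge\Gamma_{j+2}|\pi_j|.$$
Starting with $\pi_4=\Gamma_3\delta$, we reach an index $j\in[m-1,m+1]$ after collecting at least $(m-2)/3$ factors $\Gamma_k$ with distinct indices. Since $\prod_{k\le m}(k/m)\ge\exp(-m)$,
$$|\pi_j|\ge(\gamma/\epsilon)^{(m-2)/3}\exp(-(5p+1)m)>1$$
for large $m$. This contradicts $|\pi_j|=|a_{j-1}d_{j-1}|\le1$.

Hence there is a first $k\le m$ with $h_k|\mu_k|\ge1$. Equations (4.5) and (4.6) do not involve $\omega$. Increasing $\omega$ slightly therefore leaves the earlier steps unchanged and makes subproblem $k$ unbounded below. Up to that step, the residual is at least $3\sigma\epsilon/4$, which exceeds $\sqrt\delta$ for large $m$.

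*Step 4: One problem for all noise levels.* Take the $\ell^2$-sum of these blocks over all large $m=2^\nu$. Their starting values are square summable. Use them for $\nu\ge\nu_0$, and start at zero in the other blocks. Put the noise into a single block $\nu\ge\nu_0$. In the noise-free blocks, $d_k=\mu_k=0$ throughout and the iteration is linear. The noisy block breaks down as above. Letting $\nu\to\infty$, with $\nu_0$ fixed but arbitrarily large, proves the theorem. □

## 5 Applications

### 5.1 Bilinear State Equations

Let $e(u,q)=Ku+Lq+\mathcal N(u,q)$, with $K,L$ bounded linear, $\mathcal N$ bounded bilinear, and $e_u(\hat x)$ invertible. For such equations, the hypotheses of [2] imply
$$\|Ee_u^{-1}\mathcal N(w,s)\|\lesssim\|s\|\|Ew\|$$
near the solution. Since
$$F(\tilde q)-F(q)-F'(q)(\tilde q-q)=-Ee_u(S(q),q)^{-1}\mathcal N\big(S(\tilde q)-S(q),\tilde q-q\big),$$
Assumption 1 follows. Hence IRSQP with $0\le p<4$ is a locally convergent regularization method for every bilinear problem covered by the LMSQP theory of [2].

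### 5.2 A Reaction Rate from a Single Measurement

Consider the identification of $q\in L^2(0,T)$ in
$$u_t-u_{xx}+q(t)u=0\quad\text{in }(0,\pi)\times(0,T),\qquad u(\cdot,0)=\varphi:=\sin x+\sin2x,$$
with homogeneous Dirichlet conditions. We observe $(Eu)(t)=\int_0^\pi u\varphi\,dx$ in $L^2(0,T)$. The spaces are
$$X=L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1}),\qquad Y=L^2(0,T;H^{-1})\times L^2 .$$

Here $F(q)(t)=F(0)(t)\exp(-\int_0^tq)$. The inequality $|\exp(g)-1-g|\le|g|\,|\exp(g)-1|$ gives (1.4) with $C_F=\sqrt T$. Theorems 3.3 and 3.4 therefore apply to both methods.

Condition (1.5), however, fails for every $\gamma_1$. Take $q=\hat q-\epsilon$ and $u=\hat u-\epsilon(\sin x-\sin2x)$. Then $Eu=z$, whereas the left-hand side of (1.5) is the norm of the positive function
$$t\mapsto\frac{\pi\epsilon^2}2\int_0^t\exp\Big(-\int_s^tq\Big)\big(\exp(s-t)-\exp(4(s-t))\big)\,ds .$$

## 6 Conclusions and Outlook

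For smooth state equations with invertible linearization, Hanke's condition on $F$ guarantees local convergence of both SQP methods if the penalty parameters decay slowly enough. The critical exponents are $3$ for LMSQP and $4$ for IRSQP. For any $\epsilon>0$, a suitable choice of $p$ gives $O(\delta^{-1/2-\epsilon})$ and $O(\delta^{-2/5-\epsilon})$ iterations, respectively. The second derivative of the state equation, which is usually dropped in least-squares problems, thus strictly enlarges the range of safe parameters. A guarantee for faster decay requires information beyond the map $F$.

We have not decided the borderline cases $p=3$ for LMSQP and $p=4$ for IRSQP. The counterexamples are built in sequence spaces, and it remains open whether either failure occurs in a standard formulation of a coefficient problem for a differential equation.

## References

[1] M. Bonazzoli, H. Haddar, T.A. Vu, *On the convergence analysis of one-shot inversion methods*, arXiv:2404.07526.

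[2] M. Burger, W. Mühlhuber, *Iterative regularization of parameter identification problems by sequential quadratic programming methods*, Inverse Problems **18** (2002), 943-969.

[3] M. Burger, W. Mühlhuber, *Numerical approximation of an SQP-type method for parameter identification*, SIAM J. Numer. Anal. **40** (2002), 1775-1797.

[4] M. Hanke, *A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems **13** (1997), 79-95.

[5] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. **72** (1995), 21-37.

[6] M. Hochbruck, M. Hönig, *On the convergence of a regularizing Levenberg-Marquardt scheme for nonlinear ill-posed problems*, Numer. Math. **115** (2010), 71-79.

[7] Q. Jin, *On a regularized Levenberg-Marquardt method for solving nonlinear inverse problems*, Numer. Math. **115** (2010), 229-259.

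[8] Q. Jin, U. Tautenhahn, *On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems*, Numer. Math. **111** (2009), 509-558.

[9] B. Kaltenbacher, *Regularization based on all-at-once formulations for inverse problems*, SIAM J. Numer. Anal. **54** (2016), 2594-2618.

[10] B. Kaltenbacher, K.V. Huynh, *Iterative regularization for constrained minimization formulations of nonlinear inverse problems*, arXiv:2101.05482.

[11] B. Kaltenbacher, A. Kirchner, B. Vexler, *Goal oriented adaptivity in the IRGNM for parameter identification in PDEs: II. All-at-once formulations*, Inverse Problems **30** (2014), 045002.

[12] B. Kaltenbacher, T.T.N. Nguyen, O. Scherzer, *The tangential cone condition for some coefficient identification model problems in parabolic PDEs*, arXiv:1908.01239.

[13] T.T.N. Nguyen, *Bi-level iterative regularization for inverse problems in nonlinear PDEs*, arXiv:2308.16617.
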